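\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{An elementary proof of Vigneaux's theorem on information cocycles of vector-valued observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Information cocycles of vector-valued observables}
\institute{}
\maketitle

\begin{abstract}
Vigneaux showed that, on a sufficiently rich structure of discrete and vector-valued observables, a continuous $1$-cocycle of information cohomology is given on densities of finite entropy by a linear combination of the differential entropy and the dimension. We give a short proof that needs neither the Fourier-analytic classification of gaussian cocycles nor kernel estimates. Richness is used in the following form: every hyperplane fails to contain at least two observable lines. The coefficient of the dimension is the same for all observables if the structure contains two bases in general position, and also under Vigneaux's standing assumption. We do not require the entropy to be continuous in total variation.
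\end{abstract}

\section{Introduction}

In the \emph{information cohomology} of Baudot and Bennequin \cite{BB}, the equation that defines $1$-cocycles is the chain rule. For finite observables, under a nondegeneracy assumption, its measurable solutions are the multiples of Shannon entropy \cite{V20}, in line with the classical characterizations \cite{AD}. Vigneaux \cite{V21} treated a model that also contains projections of a Euclidean space, among them the coordinate projections of two bases. His theorem says that a continuous $1$-cocycle, evaluated on a density of finite entropy, is a combination of the differential entropy and the dimension. Besides the discrete case, his proof rests on two substantial results: the classification of cocycles on gaussian laws, obtained by Fourier analysis in \cite{V19}, and the $L^1$-consistency of random kernel estimates \cite{DG}. We know of no other proof.

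The proof given here needs neither result. Its main point is that the values of the cocycle on gaussian laws do not have to be computed. It is enough to know that \emph{they do not depend on the mean}, and this is seen by applying the chain rule to a law carried by a line. After subtraction of a multiple of the entropy, the cocycle is affine on gaussian mixtures; this step comes from \cite[Sec.~4.1]{V21}, and we reprove it. The difference is then constant on the mixtures whose components all have covariance $s^2I$. As $s\to0$ these mixtures approach every density, so the difference is constant.

Two hypotheses of \cite{V21} need some care. Richness is described there only informally, so we state explicit conditions in Section~\ref{sec:obs}. We also drop the requirement that the entropy be continuous in total variation, which cannot be met (Remark~\ref{rem:tv}). Theorem~\ref{thm} contains the theorem of \cite{V21}, and its hypotheses are satisfiable.

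\section{Some facts about information cohomology}

We refer to \cite{V20} for the general theory. An \emph{information structure} is a poset of observables with a terminal object $\top$. Each observable $X$ has a measurable space of values $E_X$, and each arrow $X\to X'$ (``$X'$ is coarser than $X$'') induces a surjection $E_X\to E_{X'}$. Two observables with a common refinement have a joint $X\wedge X'$. A \emph{probability functor} $\Q$ specifies a set $\Q(X)$ of laws on each $E_X$; these sets are stable under marginalization and conditioning.

A $1$-cochain amounts to a family of measurable functions $\Phi_X:\Q(X)\to\Rr$, denoted $\varphi_X[X]$ in \cite{V21}. If $Z\to X$ and $\rho\in\Q(Z)$, we write $\rho_X$ for the marginal and $\Phi_X(\rho)$ for $\Phi_X(\rho_X)$. The family $\Phi$ is a \emph{$1$-cocycle} if
\begin{equation}\label{eq:chain}
\Phi_{X\wedge X'}(\rho)=\Phi_X(\rho)+\int_{E_X}\Phi_{X'}(\rho|_{X=x})\dd\rho_X(x)
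\end{equation}
whenever $Z\to X$, $Z\to X'$ and $\rho\in\Q(Z)$. Any module of coefficients for which these integrals converge is allowed. The case $X=X'=\top$ gives $\Phi_\top=0$.

We write $S(f)=-\int f\log f$ for the entropy of a density, with respect to the counting measure or the Lebesgue measure. The only result of the theory that we use is the discrete one.

\begin{proposition}[{\cite[Prop.~4.5.7]{V20}}]\label{prop:discrete}
Let $\Phi$ be a $1$-cocycle on a structure whose spaces $E_X$ are finite. If $Z$ is a nondegenerate product in the sense of \cite[Def.~4.5.6]{V20}, there is a real number $b$ such that $\Phi_Y=bS$ for all $Y$ coarser than $Z$.
\end{proposition}

For comparison, the classification of \cite{V19}, in the form used in \cite{V21}, says that on a sufficiently rich structure there are constants $a,c$ such that
\begin{equation}\label{eq:gauss}
\Phi_X(g)=a\log\det\Sigma_g+c\dim E_X
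\end{equation}
for each vector-valued $X$ and each gaussian density $g$ on $E_X$ with covariance $\Sigma_g$. That \eqref{eq:gauss} holds is part of the standing assumptions of \cite[Sec.~3.1]{V21}.

\section{The mixed model}

\subsection{Observables, supports, and richness}\label{sec:obs}

As in \cite{V21}, the structure is a product $\mathbf S_c\times\mathbf S_d$. Its objects are the joints $X\wedge Y$ of a continuous observable $X$ and a discrete observable $Y$, with values in $E_X\times E_Y$. For each $k$, the discrete sector $\mathbf S_d$ has an observable $Y_k$ with values $\{1,\dots,k\}$ that is coarser than a nondegenerate product.

The continuous sector $\mathbf S_c$ is attached to a fixed Euclidean space $E$ of dimension $n\geq1$. Each $E_X$ is a linear subspace of $E$, and we identify $X$ with $E_X$. Both $\top=\{0\}$ and $E$ are observables, the arrows are orthogonal projections, and $X\wedge X'=X+X'$. Each $X$ comes with a family of affine subspaces, its \emph{supports}. These families are stable under projections and intersections, and they include the fibers of all arrows. The supports of $X\wedge Y$ are the products of a support of $X$ and a nonempty subset of $E_Y$.

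An \emph{observable line} is an object of $\mathbf S_c$ of dimension one. Richness in \cite{V21} means that one can project on the subspaces generated by elements of two different bases. We use it in the following form.
\begin{itemize}
\item[(R)] For every linear hyperplane $H\subset E$, at least two observable lines are not contained in $H$.
\end{itemize}
This holds for any two bases with no common direction, since each basis has a vector outside $H$. No weaker condition on the bases can suffice (Remark~\ref{rem:R}). To compare the constants attached to different observables, we also use a condition of general position.
\begin{itemize}
\item[(G)] There are bases $(u_i)$ and $(v_j)$ of $E$ whose vectors span observable lines, and whose transition matrix has two properties: no permutation of its rows and columns makes it block diagonal, and it has an invertible $2\times2$ submatrix without zero entries.
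\end{itemize}
For instance, (R) and (G) both hold if $n\geq 2$ and no entry of the transition matrix vanishes.

\subsection{Probability laws and continuous functionals}

Each law in $\Q$ has a density on some support. We assume the following.
\begin{enumerate}
\item Every law in $\Q$ has finite entropy.
\item For each continuous $X$, the set $\Q(X)$ contains the gaussian laws on every support. The set $\Q(X\wedge Y_k)$ contains the \emph{labelled mixtures} $r(x,i)=p_ig_i(x)$, where $p$ is a positive probability vector and the $g_i$ are gaussian densities on $X$.
\end{enumerate}
The labelled mixtures are the lifts on which \cite{V21} evaluates its cocycles. Their marginals, the gaussian mixtures $\sum_ip_ig_i$, belong to $\Q(X)$.

For two densities of finite entropy on $X$, set
\[
\Delta(f,f')=\|f-f'\|_1+|S(f)-S(f')|.
\]
We call a cocycle \emph{continuous} if, for each $X$ in $\mathbf S_c$, the function $\Phi_X$ is continuous for the metric $\Delta$ on the laws of $\Q(X)$ that have a density on $X$. Continuity in total variation, which is what \cite{V21} uses, implies this property.

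\begin{remark}\label{rem:tv}
In \cite{V21} it is also assumed that $S$ is continuous in total variation on $\Q(X)$, and the existence of such a $\Q$ is left conjectural. No such $\Q$ exists, by a familiar discontinuity of the entropy. Let $d=\dim X\geq1$, and let $\gamma_s$ denote, here and below, the centered gaussian density with covariance $s^2I$. For $s=\exp(\varepsilon^{-2})$, the mixture $(1-\varepsilon)\gamma_1+\varepsilon\gamma_s$ tends to $\gamma_1$ in $L^1$ as $\varepsilon\to0$. By concavity, its entropy is at least $S(\gamma_1)+d/\varepsilon$.

We make no use of that assumption. Ours are satisfied, for example, by the functor of all laws whose density on their support is bounded by some multiple of some gaussian density. On this functor, the dimension of the support is a continuous cocycle.
\end{remark}

\section{Determination of the $1$-cocycles}

Fix a $1$-cocycle $\Phi$. From now on $X$ denotes a continuous observable.

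\subsection{Affinity on gaussian mixtures}

\begin{lemma}\label{lem:affine}
There is a real number $b$ such that, for every $X\neq\top$, the functional $D_X=\Phi_X-bS$ satisfies $D_X(\sum_ip_ig_i)=\sum_ip_iD_X(g_i)$ for all gaussian mixtures on $X$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:discrete}, $\Phi_{Y_k}=b_kS$ for some $b_k$. Let $g=\sum_{i=1}^kp_ig_i$ with $k\geq2$, and put $p^x_i=p_ig_i(x)/g(x)$. Apply \eqref{eq:chain} to the labelled mixture, once conditioning on $Y_k$ and once conditioning on $X$. This gives
\[
b_kS(p)+\sum_ip_i\Phi_X(g_i)=\Phi_X(g)+b_k\int S(p^x)g(x)\dd x.
\]
Taking logarithms in $p_ig_i(x)=g(x)p^x_i$ and integrating against the labelled mixture, we also have
\[
S(p)+\sum_ip_iS(g_i)=S(g)+\int S(p^x)g(x)\dd x.
\]
Therefore
\[
\Phi_X(g)-\sum_ip_i\Phi_X(g_i)=b_k\Big(S(g)-\sum_ip_iS(g_i)\Big).
\]
A mixture of two distinct gaussians can be written with $k$ components by repeating one of them. This changes neither the left side nor the bracket, and the bracket is positive by strict concavity. Hence $b_k=b_2$ for all $k\geq2$, and we take $b=b_2$. \qed
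\end{proof}

\subsection{Independence of the mean}

\begin{lemma}\label{lem:mean}
Assume \textup{(R)}. For every $X$ and every $s>0$, the function $\Phi_X$ takes the same value on all translates of $\gamma_s$.
\end{lemma}

\begin{proof}
We begin with an observable line $L$. By (R), the observable lines span $E$. So some of them span a hyperplane $H$ complementary to $L$, and $H$ is an observable. By (R) again, there is an observable line $L'\neq L$ that is not contained in $H$.

Let $\rho$ be a gaussian law with a density on a line $m+H^\perp$, which is a fiber of $E\to H$. Conditioning on $H$ does not change $\rho$, and $H\wedge L=E=H\wedge L'$. Thus \eqref{eq:chain} gives
\begin{equation}\label{eq:line}
\Phi_L(\rho)=\Phi_E(\rho)-\Phi_H(\rho)=\Phi_{L'}(\rho).
\end{equation}
Now translate $\rho$ by a vector orthogonal to $L'$. The marginal $\rho_{L'}$ does not move, whereas $\rho_L$ can be shifted by any amount, because $L\neq L'$. Moreover, every gaussian density on $L$ is of the form $\rho_L$, because $L\not\subset H$. By \eqref{eq:line}, the value of $\Phi_L$ on a gaussian density is therefore a function $F_L(\sigma)$ of its standard deviation $\sigma$ alone.

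Next let $\rho$ be the gaussian law on $E$ with mean $m$ and covariance $s^2I$. Let $L=\Rr u$, with $|u|=1$, be an observable line not contained in $X$. Given $X=x$, the law $\rho$ becomes an isotropic gaussian on $x+X^\perp$, whose marginal on $L$ has standard deviation $s\dist(u,X)$. By \eqref{eq:chain},
\begin{equation}\label{eq:step}
\Phi_{X+L}(\rho)-\Phi_X(\rho)=F_L\big(s\dist(u,X)\big),
\end{equation}
which does not depend on $m$. One can go from any $X$ to $E$ by adding observable lines, so $\Phi_E(\rho)-\Phi_X(\rho)$ does not depend on $m$. The case $X=\top$ shows that $\Phi_E(\rho)$ does not depend on $m$, and then neither does $\Phi_X(\rho)$. \qed
\end{proof}

\subsection{Approximation and main result}

Let $M_s$ be the set of finite mixtures of translates of $\gamma_s$ on $\Rr^d$, with $d\geq1$. Approximation by such mixtures in $L^1$ is classical, see e.g.\ \cite{NCNM}. So is the convergence of entropies under bounds on the densities and their tails, see e.g.\ \cite{GGA}. We prove the combination that we need.

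\begin{lemma}\label{lem:approx}
If $f$ is a density on $\Rr^d$ with finite entropy, then the $\Delta$-distance from $f$ to $M_s$ tends to $0$ as $s\to0$.
\end{lemma}

\begin{proof}
By dominated convergence, $f$ is the $\Delta$-limit of its normalized restrictions to the sets $\{x: |x|\leq R,\ f(x)\leq R\}$. We may thus assume that $f$ is bounded and vanishes outside a ball $B=\{|x|\leq R\}$.

As $s\to0$, $f*\gamma_s\to f$ almost everywhere \cite[Thm.~8.15]{F}. Choose finitely supported laws $\nu_j$ on $B$ that converge weakly to $f\dd x$. For fixed $s$, the densities $\nu_j*\gamma_s\in M_s$ converge pointwise to $f*\gamma_s$. It remains to see that both limits hold for $\Delta$.

Each of the families $(f*\gamma_s)_{s\leq1}$ and $(\nu_j*\gamma_s)_j$ is uniformly bounded. For $|x|\geq2R$ and $s\leq1$, their members are at most $\gamma_s(x/2)\leq C_d\,s^{2d}|x|^{-3d}\leq C_d|x|^{-3d}$. So each family lies below a multiple of $(1+|x|)^{-3d}$. Since $|t\log t|\leq\sqrt t+t^2$, dominated convergence applies both to the densities and to their entropies. \qed
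\end{proof}

\begin{theorem}\label{thm}
Let $\Phi$ be a continuous $1$-cocycle on the model of Section~3.
\begin{enumerate}
\item[(i)] Assume \textup{(R)}. For every continuous observable $X$ there are real constants $c_1,c_2$ such that
\begin{equation}\label{eq:main}
\Phi_X(\rho)=c_1S(\rho)+c_2\dim E_X
\end{equation}
for all $\rho\in\Q(X)$ that have a density on $E_X$. The constant $c_1$ can be taken independent of $X$.
\item[(ii)] If \textup{(G)} holds as well, $c_2$ can also be taken independent of $X$.
\item[(iii)] If one assumes \eqref{eq:gauss}, as in \cite{V21}, instead of \textup{(R)} and \textup{(G)}, then \eqref{eq:main} holds with both constants independent of $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $X=\top$ both sides vanish, so let $X\neq\top$. By Lemmas~\ref{lem:affine} and~\ref{lem:mean} and the translation invariance of $S$, the functional $D_X$ is constant on $M_s$, with value $D_X(\gamma_s)$. By Lemma~\ref{lem:approx}, $\rho$ is the $\Delta$-limit of a sequence $\rho_j\in M_{1/j}$. Hence
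\[
D_X(\rho)=\lim_jD_X(\rho_j)=\lim_jD_X(\gamma_{1/j}).
\]
The right side is a number $\kappa_X$ that does not depend on $\rho$. Take $c_1=b$ and $c_2=\kappa_X/\dim X$.

(ii) Put $\kappa_\top=0$. Substituting $\Phi_X=bS+\kappa_X$ in \eqref{eq:step} gives
\begin{equation}\label{eq:kappa}
\kappa_{X+L}-\kappa_X=\kappa_L+b\log\dist(u,X).
\end{equation}
For any basis of unit vectors $w_i$ that span observable lines, summation yields
\begin{equation}\label{eq:basis}
\kappa_E=\sum_i\kappa_{\Rr w_i}+b\log|\det(w_1,\dots,w_n)|.
\end{equation}
Suppose that $b\neq0$. Rescale each vector $w$ of the two bases in (G) to have length $\exp(\kappa_{\Rr w}/b)$. By \eqref{eq:basis}, all bases formed from these vectors have the same volume. Exchanging one or two vectors, we see that the nonzero entries and the nonzero $2\times2$ minors of the transition matrix are all $\pm1$. This contradicts (G), because a $2\times2$ matrix with entries $\pm1$ has even determinant. (This parity argument is familiar from regular matroids, cf.\ \cite{T}.)

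So $b=0$. Whenever the $(i,j)$ entry of the transition matrix is nonzero, $v_j$ can replace $u_i$ in \eqref{eq:basis}, and thus $\kappa_{\Rr u_i}=\kappa_{\Rr v_j}$. As the matrix does not split into blocks, these numbers have a common value $c_2$. Going from $X$ to $E$ by adding lines $\Rr u_i$, we get from \eqref{eq:kappa} that $\kappa_E-\kappa_X=c_2(n-\dim X)$. Comparison with the case $X=\top$ gives $\kappa_X=c_2\dim X$.

(iii) Condition (R) entered (i) only through Lemma~\ref{lem:mean}, whose conclusion is immediate from \eqref{eq:gauss}. Evaluating at $\gamma_1$ gives $\kappa_X=(c-\frac b2\log2\pi e)\dim X$. \qed
\end{proof}

We close with two comments on the hypotheses. Neither is needed for the proof.

\begin{remark}\label{rem:R}
Condition (R) is the weakest possible condition on the two bases. Suppose that $\mathbf S_c$ is generated by its lines, and that all of them except $L=\Rr u$ lie in a hyperplane $H$. Call a subspace $W$ \emph{split} if $W=(W\cap H)+(W\cap L)$. All observables are split, and split subspaces are stable under sums and intersections. So we may take as supports of $X$ the translates in $X$ of the spaces $X\cap W^\perp$, with $W\subset X$ split.

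Set $\Phi_{X\wedge Y}(\rho)=\int\sin\langle x,u\rangle\dd\rho_L(x)$ if $L\subset X$ and $\rho_L$ is not a Dirac mass, and $\Phi_{X\wedge Y}(\rho)=0$ otherwise. If $L\subset X$, conditioning on $X\wedge Y$ turns $\rho_L$ into a Dirac mass. If not, then $X\subset H$, and conditioning does not affect whether $\rho_L$ is a Dirac mass, since $L\subset W+X$ is then equivalent to $L\subset W$. Hence \eqref{eq:chain} reduces to the law of total expectation. This continuous cocycle violates both \eqref{eq:gauss} and \eqref{eq:main}.
\end{remark}

\begin{remark}
Under (R) alone, $c_1$ can be nonzero and $c_2$ can depend on $X$. In $\Rr^2$, take the three lines given by the linear forms $x$, $y$ and $x+y$, with the fibers as supports. Any two of these forms have determinant $\pm1$, so the entropy computed with them as coordinates is a cocycle. It has $c_1=1$, with $c_2=0$ on the first two lines and $c_2=\log\sqrt2$ on the third. Thus (ii) needs some additional condition.

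Under (G), the proof shows that in fact $c_1=0$. This comes from the normalization of \cite{V21}, in which all Lebesgue measures are induced by the metric, so that projections between oblique subspaces have a Jacobian (compare \cite[Rem.~1]{V21b}). For the laws used in Lemma~\ref{lem:mean}, the entropy satisfies \eqref{eq:chain} with $X'=\Rr u$, $|u|=1$, only after $\log\dist(u,X)$ is subtracted from the right side.

Our argument does not depend on this convention. Suppose that those instances of \eqref{eq:chain} are amended by subtracting $b\log\dist(u,X)$, with $b$ as in Lemma~\ref{lem:affine}. The new terms do not involve the mean, so Lemma~\ref{lem:mean} and part (i) are unchanged. The logarithms disappear from \eqref{eq:kappa} and \eqref{eq:basis}, and the last paragraph of (ii) then gives \eqref{eq:main} with constants independent of $X$, without forcing $c_1$ to vanish.
\end{remark}

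\end{document}
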